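\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\DM}{\mathrm{DM}}
\newcommand{\VA}{\mathrm{VA}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Inst}{\mathcal{I}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem*{resA}{Worst-case ratios under correlation}
\newtheorem*{resB}{A prophet inequality for stochastic systems}
\newtheorem*{resC}{Pairwise conflicts are already worst possible}

\title{\textbf{Prophet Inequalities with Correlated Acceptances and Delays}}
\author{Claude}
\date{Autonomous unpublished manuscript}

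\begin{document}
\maketitle

\begin{abstract}
In the prophet inequality with delayed and uncertain acceptance of Martinez,
Garrido-Lucero, Grandi and P\'erez-Salazar, an online decision-maker earns at
least half as much as a \textit{value-aware} one, who knows all $n$ values in
advance but not how applications will be answered. That result assumes
independent answers. We determine the worst-case ratio between the two agents
when acceptances and delays have an arbitrary joint distribution. If delays are
independent or publicly announced, the ratio is $\Theta(\log\log n/\log^2 n)$,
and correlated acceptances alone force this loss. If delays are correlated and
seen only upon applying, the ratio is at least $1/(1+\sqrt n)$, and this is
asymptotically exact, including the constant.

Both guarantees follow from general prophet inequalities for selection problems
with a hidden random state. The polylogarithmic one needs only two structural
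properties: an application never increases the rewards of later ones, and what
the agent learns about the state does not depend on her actions. It extends the
optimal bound for downward-closed constraints, with no loss in order, to
constraints that are random and hidden.
\medskip

\noindent\textbf{Keywords}. Prophet Inequalities $\cdot$ Correlated Acceptance
$\cdot$ Value-Aware Benchmark.
\end{abstract}

\section{Introduction}

Consider a graduate looking for a job. Openings appear one after another, and
she finds out how much she likes a position only when it is advertised. She
pursues one application at a time, an offer ends her search, and the openings
that appear while she waits are lost. Her taste for one position may say little
about her taste for the next. The employers' answers are a different matter.
They read the same confidential letters and hire in the same market, so one
rejection makes another more likely. Even the time an employer takes to reply
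tells her something.

Without rejections and delays, this is the \textit{prophet inequality} problem.
An agent who sees independent values in sequence and keeps one of them can
secure half of their expected maximum \cite{KS77,SC84}. Martinez et
al.~\cite{MGGP26} added independent rejections and i.i.d.\ delays of mean $d$,
and showed that the guarantee against the prophet becomes $1/(d+2)$. They also
studied an intermediate benchmark, the \textit{value-aware decision-maker}
($\VA$), who foresees the values but not the answers. Against the $\VA$, the
online decision-maker ($\DM$) keeps the factor $1/2$ under every delay
distribution.

Once the answers are correlated, the prophet is out of reach. The ratio against
it can be $O(1/n)$ \cite[Appendix~A]{MGGP26}, the order obtained by applying to
one option at random. The example behind this bound has deterministic values,
however, so the $\DM$ and the $\VA$ coincide on it. It leaves open the
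comparison that the value-aware benchmark was designed for. \textit{How much is
it worth to know the values when the answers are correlated? Does it matter
whether an application can be used to learn about later answers? Is there a
prophet inequality against the $\VA$ for stochastic selection problems in
general?}

\subsection{Contributions and Techniques}

We keep the values independent and allow any joint distribution of acceptances
and delays.

\begin{resA}[Theorem~\ref{thm:main}]
If delays are independent or publicly announced, the worst-case ratio of the
$\DM$ to the $\VA$ is $\Theta(\log\log n/\log^2 n)$. If delays may be correlated
and are seen only upon applying, it is $(1+o(1))/\sqrt n$.
\end{resA}

The two regimes are separated by the possibility of exploring. A rejection is
informative, but it is the only answer after which the search continues, so an
agent can plan in advance as if she will always be rejected. A privately
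observed delay can change her plan. She may then apply to a worthless option
just to learn something, and knowing the values tells her what is worth
learning.

We prove both guarantees for \textit{selection systems}
(Definition~\ref{def:system}). In these, the reward of an application is any
function of a hidden state and of the earlier applications that is
non-increasing in the latter.

\begin{resB}[Propositions~\ref{prop:public} and~\ref{prop:private}]
If the signals about the hidden state do not depend on the agent's actions, then
$\VA\le(\frac12+o(1))\frac{\ln^2n}{\ln\ln n}\,\DM$. With arbitrary signals and
rewards linear in the values, $\VA\le(1+\sqrt n)\,\DM$.
\end{resB}

Neither bound depends on the number of hidden states or on the range of the
rewards. The first one faces two difficulties that do not arise under a
deterministic constraint. The benchmark is an adaptive policy rather than a
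feasible set. We deal with this by letting the $\DM$ draw one fictitious future
and do what the $\VA$ would do in it. In addition, the signals can move the
rewards across arbitrarily many orders of magnitude, so the rewards cannot be
rounded to $O(\log n)$ fixed scales. We measure them against the value of a
stopping problem, which is a supermartingale, and absorb this moving scale into
a change of measure.

For tightness, we show that correlated acceptances can simulate any conflict
graph. The known hard instances for downward-closed constraints use codes that
constrain many options jointly, so we need a stronger impossibility result.

\begin{resC}[Lemma~\ref{lem:graph}]
There are graphs on $n$ vertices with independent weights in which every online
algorithm collects an $O(\log\log n/\log^2n)$ fraction of the expected maximum
weight of an independent set.
\end{resC}

The instance matching $1/(1+\sqrt n)$ is of a different kind. It hides the
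identity of the only accepting option in the delays, by secret sharing.

\subsection{Related Literature}

\noindent\textbf{Uncertain acceptance.} Rejections were introduced into the
secretary problem by Smith~\cite{Smi75}. Assaf et al.~\cite{AGS98} considered a
prophet who, like the online agent, has only partial information about the
payoffs. The model and the benchmark used here are those of Martinez et
al.~\cite{MGGP26}, whose guarantees assume full independence.
\smallskip

\noindent\textbf{Downward-closed constraints.} The closest results concern a
known, deterministic, downward-closed constraint. Babaioff et al.~\cite{BIK07}
gave an instance with a gap of $\Omega(\log n/\log\log n)$, and
Rubinstein~\cite{Rub16} proved that the gap is $O(\log^2n)$. Rubinstein and
Singla~\cite{RS26} raised the lower bound to $\Omega((\log n/\log\log n)^2)$.
Zhang~\cite{Zha26} then found the exact order $\Theta(\log^2n/\log\log n)$. That
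setting is a selection system with a single hidden state, in which the $\VA$ is
the prophet. We extend Zhang's guarantee to stochastic systems, and we obtain
his impossibility result with pairwise conflicts only.

Several of our ideas come from these works. Comparing each arrival with a sample
and taking a union bound over the algorithm's possible selections is due
to~\cite{Rub16} (see also \cite[Section~2]{RS26}). Saving a factor $\log\log n$
through a large exponential moment is due to~\cite{Zha26}. Our graph uses the
groups of~\cite{BIK07}, the small-values-first layers of~\cite{RS26}, and, as
in~\cite{Zha26}, a coupling between layers that varies with their distance.
Online independent sets in restricted graph classes were studied by G\"obel et
al.~\cite{GHKSV14}.
\smallskip

\noindent\textbf{Foresight in control problems.} The $\VA$ is an information
relaxation in the sense of Brown et al.~\cite{BSS10}. Merlis et
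al.~\cite{MBP24} compare agents who foresee the rewards of a Markov decision
process with an agent who does not even see the current reward. Cristi and
Oren~\cite{CO24} prove prophet inequalities for paths in a directed acyclic
graph, with a loss linear in its width. In our problems the state space and its
width can be exponential in $n$.

\section{Model}\label{sec:model}

We write $[k]:=\{1,\dots,k\}$ and $a^+:=\max(a,0)$, and $\Ber(p)$ is a Bernoulli
variable of mean $p$. All distributions are known to the agents.

\begin{definition}\label{def:instance}
A \textbf{correlated instance} $\Inst$ consists of independent, non-negative,
integrable values $X_1,\dots,X_n$, acceptances $A_1,\dots,A_n\in\{0,1\}$, and
delays $D_1,\dots,D_n\in\{0,1,2,\dots\}$. The vector $(A,D)$ is independent of
the values and otherwise arbitrary.
\end{definition}

The dynamics are as in~\cite{MGGP26}. An agent who is free at time $i$ sees
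$X_i$ and either passes or applies. If she applies, she observes $D_i$ and
waits. Then, if $A_i=1$, she receives $X_i$ and stops, even when the wait runs
past time $n$. If $A_i=0$, she is free again at time $i+D_i+1$.

We call the delays \textit{private} under these rules. We call them
\textit{public} if, in addition, every $D_i$ is announced at the end of step $i$
whatever the agent does. They are \textit{independent} if $D_1,\dots,D_n$ and
the vector $A$ are mutually independent. A \textit{dummy} is an option with
value $0$ and acceptance $0$; unless stated otherwise, its delay is $0$.
\medskip

\noindent\textbf{The two agents.} The \textit{decision-maker} sees each value
when it arrives. The \textit{value-aware decision-maker} sees all values at the
start, and learns about $(A,D)$ by the same rules as the decision-maker. Their
optimal expected payoffs are $\DM(\Inst)$ and $\VA(\Inst)$. Randomization helps
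neither of them. We study $\alpha(\Inst):=\DM(\Inst)/\VA(\Inst)$, with $0/0:=1$.
\medskip

\noindent\textbf{Selection systems.} Our guarantees hold in the following larger
class.

\begin{definition}\label{def:system}
A \textbf{selection system} has independent types $\xi_1,\dots,\xi_n$ and a
hidden state $\omega$, which takes finitely many values and is independent of
the types. At time $i$, an agent who has applied to the set $S\subseteq[i-1]$
sees $\xi_i$ and a signal $\sigma_i(S,\omega)$, and then passes or applies.
Applying adds $r_i(\xi_S,\xi_i,\omega)\ge0$ to her payoff, where
$\xi_S:=\{(j,\xi_j):j\in S\}$ is her \textbf{record}. She learns about $\omega$
only through the signals. The functions $r_i$ are measurable,
$\E[r_i(\emptyset,\xi_i,\omega)]<\infty$, and
\begin{equation}\label{eq:monotone}
r_i(H,x,\omega)\ge r_i(H',x,\omega)\qquad\text{for all records }H\subseteq H'.
\end{equation}
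The system is \textbf{public} if no $\sigma_i$ depends on $S$. It is
\textbf{linear} if the types are non-negative integrable numbers $X_i$ and
$r_i=X_i\,g_i(S,\omega)$, with $g_i\ge0$ non-increasing in $S$.
\end{definition}

In a system, the $\VA$ knows all types in advance. A downward-closed family
$\mathcal F$ corresponds to $g_i(S)=\ind{S\cup\{i\}\in\mathcal F}$. The family
may also depend on $\omega$, as in a knapsack with hidden, correlated sizes that
stops paying at the first overflow. Another public system is admission to a
queue whose service opportunities follow an arbitrary observed process, with
rewards non-increasing in the queue length.

\begin{lemma}[Reduction to systems]\label{lem:reduction}
Every correlated instance has the same values $\DM$ and $\VA$ as a linear system
with $n$ options. If the delays are public, this system is public. If they are
independent, making them public changes neither value.
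\end{lemma}

The proof is in Appendix~\ref{app:missing}.

\section{Worst-Case Competitive Ratios}

Let $\alpha_n^{\mathrm{ind}}$, $\alpha_n^{\mathrm{pub}}$ and
$\alpha_n^{\mathrm{priv}}$ be the infimum of $\alpha(\Inst)$ over correlated
instances with $n$ options whose delays are, respectively, independent, public
and private.

\begin{theorem}\label{thm:main}
As $n\to\infty$,
\begin{align}
(2-o(1))\frac{\ln\ln n}{\ln^2n}\ \le\ \alpha_n^{\mathrm{pub}}\ &\le\
\alpha_n^{\mathrm{ind}}\ \le\ O\Big(\frac{\ln\ln n}{\ln^2n}\Big),
\label{eq:main-public}\\
\frac1{1+\sqrt n}\ &\le\ \alpha_n^{\mathrm{priv}}\ \le\ \frac{1+o(1)}{\sqrt n}.
\label{eq:main-private}
\end{align}
The lower bound in \eqref{eq:main-public} holds for $\DM/\VA$ in every public
system, and the lower bound in \eqref{eq:main-private} holds in every linear
system.
\end{theorem}

Each of the two orders already appears with a single source of correlation.
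\begin{itemize}
\item Correlated acceptances give the order in \eqref{eq:main-public} under
i.i.d.\ delays from any distribution of finite mean, including zero delay
(Proposition~\ref{prop:acceptances}).
\item Correlated private delays give the order in \eqref{eq:main-private} even
when acceptances are independent (Proposition~\ref{prop:delays-only}).
\end{itemize}

Lemma~\ref{lem:reduction} gives
$\alpha_n^{\mathrm{pub}}\le\alpha_n^{\mathrm{ind}}$. We prove the rest of
\eqref{eq:main-public} in Sections~\ref{sec:public} and~\ref{sec:graph}, and we
prove \eqref{eq:main-private} in Section~\ref{sec:private}.

\subsection{DM versus VA under Public Signals}\label{sec:public}

For $B\ge1$, let
\[
\varphi(B):=\inf_{\lambda>0}\frac{e^\lambda-1+B}{\lambda}.
\]
The choice $\lambda=\ln(B/\ln B)$ shows that $\varphi(B)\le(1+o(1))B/\ln B$ as
$B\to\infty$.

\begin{proposition}\label{prop:public}
In every public system with $n$ options, and for every $b\ge1$,
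\[
\VA\le\Big(2+(1+e^{-b})\int_b^{b+\ln n}\varphi(t)\,dt\Big)\DM .
\]
In particular, $b=1+\ln\ln n$ gives
$\VA\le(\frac12+o(1))\frac{\ln^2n}{\ln\ln n}\,\DM$.
\end{proposition}

Let $z_i:=(\sigma_1(\omega),\dots,\sigma_i(\omega))$ be the public history at
time $i$. Under a deterministic policy of either agent, the first $i$ decisions
are functions of $(\xi,z_i)$. Since $\omega$ is independent of $\xi$, expected
payoffs do not change if we replace each reward by
\[
r_i(H,x,z):=\E[r_i(H,x,\omega)\mid z_i=z].
\]
This preserves \eqref{eq:monotone}. We use this form throughout the subsection,
and we start with rewards in $\{0,1\}$.

\begin{lemma}\label{lem:unit}
In a public system with $r_i(H,x,z)\in\{0,1\}$ for all $i,H,x,z$, we have
\[
\VA\le\varphi(B)\big(\DM+ne^{-B}\big)\qquad\text{for every }B\ge1.
\]
\end{lemma}

\begin{proof}
For a type vector $x$, the dynamic program of the $\VA$ is given by
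$F_{n+1}:=0$, $C_n:=0$, and
\begin{align*}
C_i(H,z;x_{>i})&:=\E[F_{i+1}(H,z_{i+1};x_{>i})\mid z_i=z],\\
F_i(H,z;x_{\ge i})&:=\max\big\{C_i(H,z;x_{>i}),\
r_i(H,x_i,z)+C_i(H\cup\{(i,x_i)\},z;x_{>i})\big\}.
\end{align*}
Thus $\VA=\E[F_1(\emptyset,z_1;\xi)]$. By \eqref{eq:monotone} and backward
induction, $F_i$ and $C_i$ are non-increasing in $H$. Hence the gain
\[
G_i(H,z;x_i,x_{>i}):=F_i(H,z;x_{\ge i})-C_i(H,z;x_{>i})
\]
satisfies $0\le G_i\le r_i(H,x_i,z)\le1$.

\medskip\noindent\textbf{The policy.} The $\DM$ draws an independent copy $\xi'$
of $\xi$. At time $i$, holding the record $H_i$, she applies if and only if
$G_i(H_i,z_i;\xi_i,\xi'_{>i})>0$. Let $S$ be the set of her applications, so that
$H_i=\xi_{S\cap[i-1]}$. Every application earns $1$, and therefore
$\E|S|\le\DM$.

For each fixed $T\subseteq[n]$, define
\begin{align*}
a_i(T)&:=G_i(\xi_{T\cap[i-1]},z_i;\xi_i,\xi'_{>i}),\\
a'_i(T)&:=G_i(\xi_{T\cap[i-1]},z_i;\xi'_i,\xi'_{>i}),\\
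m_i(T)&:=\int G_i(\xi_{T\cap[i-1]},z_i;x,\xi'_{>i})\,\Prb(\xi_i\in dx).
\end{align*}
The type $\xi_i$ is independent of $(H_i,z_i,\xi')$, so
$\E[a_i(S)]=\E[m_i(S)]$. Also, $a_i(S)\le\ind{i\in S}$. It follows that
\begin{equation}\label{eq:mu}
\mu:=\E\sum_i m_i(S)=\E\sum_i a_i(S)\le\E|S|.
\end{equation}

\medskip\noindent\textbf{Telescoping.} Let $\Phi_i:=F_i(H_i,z_i;\xi'_{\ge i})$
and $\Phi_{n+1}:=0$. Then $\E[\Phi_1]=\VA$, and
\[
\Phi_i=C_i(H_i,z_i;\xi'_{>i})+a_i'(S).
\]
The record $H_{i+1}$ is a function of $(\xi,\xi',z_i)$, so
$\E[\Phi_{i+1}]=\E[C_i(H_{i+1},z_i;\xi'_{>i})]$. Whether or not $i\in S$, the
definition of the policy gives
\[
C_i(H_{i+1},z_i;\xi'_{>i})=C_i(H_i,z_i;\xi'_{>i})+a_i(S)-\ind{i\in S}.
\]
Summing $\E[\Phi_i-\Phi_{i+1}]$ over $i$, we obtain
\begin{equation}\label{eq:telescope}
\VA=\E\sum_i a_i'(S)-\mu+\E|S|.
\end{equation}

\medskip\noindent\textbf{Dependence on the sample.} Since $S$ depends on $\xi'$,
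the sum in \eqref{eq:telescope} need not have expectation $\mu$. To bound it,
fix $\lambda>0$ and a deterministic set $T$. Given $(\xi,\omega)$, the variable
$a_i'(T)\in[0,1]$ is a function of $\xi'_{\ge i}$, and its conditional mean given
$\xi'_{>i}$ is $m_i(T)$. Because $e^{\lambda a}\le1+(e^\lambda-1)a$ on $[0,1]$,
\[
\E\Big[\exp\big(\lambda a_i'(T)-(e^\lambda-1)m_i(T)\big)\ \Big|\
\xi,\omega,\xi'_{>i}\Big]\le1 .
\]
Integrating out $\xi'_1,\dots,\xi'_n$ in this order shows that the product of
these $n$ exponentials has expectation at most $1$. Multiply by $e^{-B|T|}$ and
sum over $T$ to get
\[
\E\sum_{T\subseteq[n]}\exp\Big(\lambda\sum_ia_i'(T)-(e^\lambda-1)\sum_im_i(T)
-B|T|\Big)\le(1+e^{-B})^n\le\exp(ne^{-B}).
\]
Keeping only the term $T=S$ and using Jensen's inequality yields
\[
\lambda\,\E\sum_ia_i'(S)\le(e^\lambda-1)\mu+B\,\E|S|+ne^{-B}.
\]
Together with \eqref{eq:telescope} and \eqref{eq:mu}, this gives
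\[
\lambda\,\VA\le(e^\lambda-1-\lambda)\mu+(B+\lambda)\E|S|+ne^{-B}
\le(e^\lambda-1+B)\,\DM+ne^{-B}.
\]
As $e^\lambda-1+B\ge1$, the lemma follows by optimizing over $\lambda$.
\end{proof}

We now reduce general rewards to this case.

\begin{proof}[Proof of Proposition~\ref{prop:public}]
Both agents see $z_1$ before acting. We may therefore condition on it and assume
that it is deterministic.

\medskip\noindent\textbf{A moving scale.} Consider an agent who applies at most
once. Her dynamic program is $v_n:=0$,
\[
u_i(z):=\E\big[\max\{r_i(\emptyset,\xi_i,z),v_i(z)\}\big],\qquad
v_i(z):=\E[u_{i+1}(z_{i+1})\mid z_i=z].
\]
Write $u_i,v_i$ for $u_i(z_i),v_i(z_i)$, and let
$R_i:=r_i(\emptyset,\xi_i,z_i)$. Then $u_1\le\DM$, $u_i\ge v_i$, and
\begin{equation}\label{eq:tail}
\sum_i\E[(R_i-u_i)^+]\le\sum_i\E[(R_i-v_i)^+]=\sum_i\E[u_i-v_i]=u_1 .
\end{equation}
If $u_1=0$, all rewards vanish almost surely. Assume that $u_1>0$.

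\medskip\noindent\textbf{A change of measure.} Define a new law $\Q$ for the
public history, leaving the types unchanged. From a history $z$ with $u_i(z)>0$,
let
\[
\Q(z_{i+1}=z'\mid z_i=z):=\Prb(z_{i+1}=z'\mid z_i=z)\,
\frac{u_{i+1}(z')}{u_i(z)} .
\]
These numbers sum to $v_i(z)/u_i(z)\le1$. With the remaining probability, the
process enters an absorbing state $\dagger$. If $u_i(z)=0$, then $u_{i+1}$
vanishes on all successors of $z$. Induction therefore gives
\begin{equation}\label{eq:density}
u_1\,\Q(z_i=z)=u_i(z)\,\Prb(z_i=z)\qquad\text{for every original history }z.
\end{equation}
For $\theta\in(0,1]$, consider the public system whose history has law $\Q$ and
whose rewards are
\[
r_i^\theta(H,x,z):=\ind{r_i(H,x,z)>\theta u_i(z)},
\]
with no reward once $\dagger$ is reached. It satisfies \eqref{eq:monotone}. Call
its two values $\DM_\theta$ and $\VA_\theta$.

A policy for either system is also a policy for the other, since its behavior
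after $\dagger$, or at histories with $u_i=0$, can be fixed arbitrarily. Its
first $i$ decisions are functions of $(\xi,z_i)$. So, writing $r_i$ and
$r_i^\theta$ for the rewards along its run, \eqref{eq:density} gives
\begin{equation}\label{eq:transfer}
\E_{\Prb}\sum_{i\in S}u_i\,\ind{r_i>\theta u_i}
=u_1\,\E_{\Q}\sum_{i\in S}r_i^\theta .
\end{equation}
We apply this identity to each agent. Since
$r_i\ge\theta u_i\ind{r_i>\theta u_i}$,
\begin{equation}\label{eq:dm-theta}
\DM\ge\theta u_1\,\DM_\theta .
\end{equation}
On the other hand, $r_i\le R_i$ implies
\[
r_i\le(R_i-u_i)^++\min(r_i,u_i)
=(R_i-u_i)^++\int_0^1u_i\,\ind{r_i>\theta u_i}\,d\theta .
\]
Summing over the applications of the $\VA$ and using \eqref{eq:tail} and
\eqref{eq:transfer}, we get
\begin{equation}\label{eq:va-theta}
\VA\le u_1+\int_0^1u_1\VA_\theta\,d\theta .
\end{equation}

\medskip\noindent\textbf{Integrating over scales.} Since $\VA_\theta\le n$, the
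range $\theta<1/n$ contributes at most $u_1\le\DM$ to the integral. For
$\theta\ge1/n$, apply Lemma~\ref{lem:unit} with $B=b+\ln(n\theta)$. By
\eqref{eq:dm-theta},
\[
u_1\VA_\theta\le\varphi(B)\Big(u_1\DM_\theta+\frac{u_1e^{-b}}{\theta}\Big)
\le(1+e^{-b})\,\frac{\varphi(b+\ln(n\theta))}{\theta}\,\DM .
\]
Insert this in \eqref{eq:va-theta} and substitute $t=b+\ln(n\theta)$.
\end{proof}

\subsection{Tightness under Correlated Acceptances}\label{sec:graph}

We first consider a problem with neither rejections nor delays. The vertices of
a known graph arrive in a fixed order and reveal independent weights, and an
online algorithm irrevocably selects an independent set.

\begin{lemma}\label{lem:graph}
Let $h\ge16$ be an integer and $L:=\lfloor h/(3\log_2h)\rfloor$. There is an
ordered graph on at most $2^{5h}$ vertices, with independent weights in $[0,1]$,
in which the expected maximum weight of an independent set is at least $Lh/2$,
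while every online algorithm collects at most $12$ in expectation.
\end{lemma}

\begin{proof}
\textbf{The graph.} Take a complete binary tree with levels $0,\dots,h-1$, and
give a node $v$ at level $\ell$ the mass $w_v:=2^{-\ell}$. The total mass is $h$.
A set of nodes none of which is an ancestor of another has mass at most $1$.

Each node $v$ holds $K:=2^{3h}$ \textit{groups}. Each group consists of $L$
vertices of independent weights $w_v\cdot\Ber(q)$, where $q:=h^{-3}$. A vertex
is \textit{active} if its weight is positive. There are fewer than $2^{4h}$
groups, and so at most $2^{5h}$ vertices. Note that $1\le L\le h/12$ and
$q^L\ge2^{-h}$. The vertices arrive node by node, with deeper nodes first.

Two groups are either \textit{compatible} or joined by a complete bipartite
graph, and there are no other edges. Distinct groups at the same node are never
compatible. Groups at two nodes neither of which is an ancestor of the other are
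always compatible. If $u$ is a descendant of $v$ at distance $s\ge1$, then a
group at $u$ and a group at $v$ are compatible with probability $2^{-\kappa_s}$,
independently over all such pairs, where
\[
\kappa_s:=1+h2^{-s}.
\]
We will fix one outcome of this random graph.

\medskip\noindent\textbf{The offline value.} Visit the nodes from the root down.
At each node choose, if possible, a fully active group that is compatible with
the groups chosen at its ancestors. We have $\sum_{s=1}^{h-1}\kappa_s\le2h$.
Hence, given the earlier choices, the $K$ groups qualify independently, each
with probability at least $q^L2^{-2h}\ge1/K$. The resulting independent set has
expected weight at least $(1-1/e)Lh$, on average over the graph and the weights.

\medskip\noindent\textbf{A property of the graph.} We claim that the following
holds with probability at least $1-2^{-20h^2}$.
\begin{itemize}
\item[(P)] Let $v$ be a node, and let $\mathcal P$ be a family of groups at
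distinct proper descendants of $v$ whose total mass is at least $10w_v$. Then
fewer than $10h$ groups at $v$ are compatible with all of $\mathcal P$.
\end{itemize}
Assign to each member of $\mathcal P$ the number $\kappa_s$, where $s$ is the
distance from its node $u$ to $v$. Since $\kappa_s\ge hw_u/w_v$, these numbers
sum to at least $10h$. If $|\mathcal P|>10h$, keep only $10h$ members; the sum is
still at least $10h$ because $\kappa_s\ge1$. A violation of (P) thus yields $10h$
groups at one node and at most $10h$ groups below it, with sum at least $10h$,
such that all pairs across the two families are compatible. There are at most
$(2^{4h})^{20h}=2^{80h^2}$ choices of two such families. For each choice, all
these pairs are compatible with probability at most $2^{-100h^2}$. This proves
the claim.

No independent set weighs more than $Lh$, and $1-1/e-2^{-20h^2}\ge1/2$. Hence
some graph satisfies (P) and has offline value at least $Lh/2$. Fix this graph.

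\medskip\noindent\textbf{The online value.} Call a node \textit{used} if the
algorithm selects one of its vertices. Call $v$ \textit{pinned} if its used
proper descendants have total mass at least $10w_v$. Whether $v$ is pinned is
determined before its vertices arrive.

At a pinned node $v$, property (P) confines the algorithm to fewer than $10h$
groups, which are determined before their weights are seen. Its expected gain
there is at most $10hLq\,w_v$. All pinned nodes together contribute at most
$10h^2Lq$.

At an unpinned node $v$, the first selection earns at most $w_v$ and commits the
algorithm to one group. The vertices of that group that have not yet arrived
have expected weight at most $Lq\,w_v$. So unpinned nodes contribute at most
$1+Lq$ times the expected mass of the set $U$ of used, unpinned nodes. The
members of $U$ with no proper ancestor in $U$ have total mass at most $1$. Each
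such member $v$ is unpinned, so its used proper descendants have mass less than
$10w_v$. Hence $U$ always has mass at most $11$.

Since $Lq\le1/(12h^2)$, the algorithm collects at most $11(1+Lq)+10h^2Lq\le12$.
\end{proof}

To turn the graph into acceptances, we use the geometric scaling familiar from
prophet inequalities with dependent values~\cite{HK92}.

\begin{proposition}\label{prop:acceptances}
Fix a delay distribution with finite mean $d$. For all large $n$, there is a
correlated instance with $n$ options and independent delays from this
distribution such that $\alpha(\Inst)=O(\log\log n/\log^2n)$.
\end{proposition}

\begin{proof}
Take the graph of Lemma~\ref{lem:graph}, with vertices $1,\dots,N$ in order of
arrival and weights $W_1,\dots,W_N$. Let $\varepsilon:=1/(2N)$. Draw an index $J$
with $\Prb(J=j)=\varepsilon^j$ for $j\in[N]$, and $J=0$ otherwise. For
$i\in[N]$, set
\[
X_i:=\varepsilon^{-i}W_i,\qquad
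A_i:=\ind{i=J,\text{ or }i<J\text{ and }i\text{ is adjacent to }J}.
\]
After each of these options insert $m:=\lceil2Nd\rceil$ dummies. All delays,
including those of dummies, are i.i.d.\ with the given distribution.

Fix a policy of either agent. Let $S$ be the set of vertices to which it applies
if all its applications are rejected. This set is a function of the values and
the delays, so $(S,W)$ is independent of $J$. Let $S^*$ consist of the members
of $S$ with no earlier neighbor in $S$. It is an independent set.

Given $(S,W)$, the event $J=j$ contributes $\varepsilon^jX_j=W_j$ to the expected
payoff if $j\in S^*$. If $j\notin S^*$, then on this event either no application
is accepted or one to some $i<j$ is, and the contribution is at most
$\varepsilon$. The expected payoff is therefore between
$\E\sum_{j\in S^*}W_j$ and $\E\sum_{j\in S^*}W_j+1/2$.

For the $\DM$, the set $S^*$ is built online, with the delays acting as internal
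randomness. Thus $\DM\le13$. The $\VA$ can apply to the members of a
maximum-weight independent set whenever she is free. By Markov's inequality, with
probability at least $1-Nd/(m+1)\ge1/2$ none of the $N$ vertices has a delay
above $m$, and then she misses no member. Thus $\VA\ge Lh/4$, and
$\alpha\le52/(Lh)$.

The instance has at most $(2d+2)2^{10h}$ options. Take
$h=\lfloor\frac1{10}\log_2\frac{n}{2d+2}\rfloor$ and pad with dummies.
\end{proof}

\section{Learning from Private Delays}\label{sec:private}

The proof of Lemma~\ref{lem:unit} uses that applying never improves the
continuation value. This fails when an application reveals information. What
survives is that no option yields more in expectation than it would as the only
application.

\begin{proposition}\label{prop:private}
In every linear system with $n$ options, $\VA\le(1+\sqrt n)\,\DM$.
\end{proposition}

\begin{proof}
Call a deterministic policy \textit{blind} if it uses the signals but not the
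values. There are finitely many blind policies. For such a policy $\pi$, with
application set $S$, let
\[
q_i^\pi:=\E\big[\ind{i\in S}\,g_i(S\cap[i-1],\omega)\big]
\le\E[g_i(\emptyset,\omega)]=:p_i .
\]
Let $f(x):=\max_\pi\sum_iq_i^\pi x_i$. Once the values are fixed, a policy of the
$\VA$ is a blind policy, so $\VA=\E[f(X)]$. The $\DM$ can follow any blind
policy, so $\DM\ge f(\E[X])$.

Let $Y_i:=p_iX_i$. If $\DM=0$, then all $Y_i$ vanish almost surely and $\VA=0$.
Otherwise, rescale so that $\DM=1$. An agent who ignores the signals and applies
at most once can earn $c_1$, where $c_{n+1}:=0$ and
$c_i:=\E[\max(Y_i,c_{i+1})]$. Since $c_{i+1}\le c_1\le1$,
\begin{equation}\label{eq:tail2}
\sum_i\E[(Y_i-1)^+]\le\sum_i(c_i-c_{i+1})\le1 .
\end{equation}
Fix $t>0$. From $X_i\le t\,\E[X_i]+(X_i-t\,\E[X_i])^+$ and $q_i^\pi\le p_i$, we
get
\[
\VA\le t\,f(\E[X])+\sum_i\E\big[(Y_i-t\,\E[Y_i])^+\big].
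\]
Let $\bar Y_i:=\min(Y_i,1)$ and $\nu_i:=\E[\bar Y_i]$. For $y\in[0,1]$ and
$c\ge0$ we have $(y-c)^+\le y(1-c)^+$, and therefore
\[
(Y_i-t\,\E[Y_i])^+\le(Y_i-1)^++(\bar Y_i-t\nu_i)^+
\le(Y_i-1)^++\bar Y_i\,(1-t\nu_i)^+ .
\]
The last term has expectation $\nu_i(1-t\nu_i)^+\le1/(4t)$. By \eqref{eq:tail2},
$\VA\le t+1+n/(4t)$. Take $t=\sqrt n/2$.
\end{proof}

\subsection{Matching the Leading Constant}

In the instance below, a single hidden option $J$ among $N\approx n$ accepts, and
the agent has one attempt to find it. She can first learn $J$ through a short
sequence of tests. To do so, she must bet that $J$ lies in a set of at most
$\sqrt N$ options, and she loses everything if it does not. The $\VA$ bets on the
valuable options. The $\DM$ has to bet before seeing them.

\begin{proposition}\label{prop:sharp}
$\limsup_{n\to\infty}\sqrt n\,\alpha_n^{\mathrm{priv}}\le1$.
\end{proposition}

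\begin{proof}
Fix an integer $M\ge2$. Let $k$ be a multiple of $M$, $N:=k^2$,
$\ell:=\lceil\log_2N\rceil$, and $V:=\{0,\dots,N-1\}$. Split $V$ into $k/M$
blocks of size $Mk$, and split each block into $M^2$ cells of size $k/M$. Call
$C\subseteq V$ \textit{sparse} if it has at most $M$ elements in each block and
at most one in each cell. A sparse set has at most $k$ elements.

\medskip\noindent\textbf{Describing a sparse set.} A \textit{question} is a list
of subsets of $V$, called its \textit{answers}. We use the following questions.
\begin{itemize}
\item Each block has one question, with one answer for each choice of $M$ of its
cells. The answer is $V$ minus the other cells of that block.
\item Each pair of a cell and a position $s\in[\ell]$ has one question, with one
answer for each $c\in\{0,1\}$. The answer is $V$ minus the elements of that cell
whose $s$-th binary digit differs from $c$.
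\end{itemize}
If one answer is chosen for every question, the intersection of the chosen
answers is sparse. Conversely, every sparse set is contained in such an
intersection. The total number of answers is $\frac kM\binom{M^2}{M}+2kM\ell$.

\medskip\noindent\textbf{The instance.} Let $J$ be uniform on $V$. We split each
binary digit of $J$ into additive shares, the simplest form of secret
sharing~\cite{Sha79}. For each \textit{round} $\rho\in[\ell]$, draw one bit
$Z_{\rho,Q}$ per question $Q$, uniformly subject to their sum modulo $2$ being
the $\rho$-th digit of $J$. The rounds are independent given $J$.

The instance begins with one \textit{test} for each round $\rho$, question $Q$
and answer $T$ of $Q$. The test has value $0$ and acceptance $0$. Its delay is
$Z_{\rho,Q}$ if $J\in T$. Otherwise its delay is $n$, the length of the instance,
which ends the search. Every test is followed by a dummy, so a delay of $0$ or
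$1$ blocks nothing of use. After the tests come the \textit{main} options
$j\in V$, with
\[
X_j:=\Ber(1/k),\qquad A_j:=\ind{J=j},\qquad D_j:=n .
\]
For fixed $M$, this uses $k^2+O(k\log^2k)$ options.

\medskip\noindent\textbf{The value of the $\VA$.} She picks a largest sparse set
$C\subseteq\{j:X_j=1\}$ and, for every question, an answer containing $C$. She
applies to the corresponding tests in every round. If $J\in C$, she sees all the
bits, recovers $J$, applies to it and earns $1$. Hence $\VA\ge\E|C|/N$.

The number of elements of $C$ in a given block is $\min(Y,M)$, where $Y$ counts
the cells of that block containing a value $1$. The variable $Y$ is binomial,
with $M^2$ trials and success probability
\[
1-(1-1/k)^{k/M}\in\Big[\frac1M-\frac1{2M^2},\ \frac1M\Big].
\]
So $M-\frac12\le\E[Y]\le M$ and
$\E[(Y-M)^+]\le\frac12\E|Y-\E[Y]|\le\frac12\sqrt M$. It follows that
$\E[\min(Y,M)]\ge M-\sqrt M$, and
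\[
\VA\ge(1-M^{-1/2})\,k/N .
\]

\medskip\noindent\textbf{The value of the $\DM$.} We show that $\DM\le1/N$. Fix a
deterministic policy. Say that it \textit{queries} $(\rho,Q)$ when it applies to
a test of round $\rho$ and question $Q$. Say that it \textit{completes} a round
once it has queried all pairs of that round.

Given $J$, the bits in any proper subset of a round are independent and uniform.
We can therefore generate the run from a sequence $\beta=(\beta_1,\beta_2,\dots)$
of fair bits that is independent of $(J,X)$. The $t$-th distinct pair queried
receives the bit $\beta_t$, unless it completes a round, in which case its bit is
fixed by the parity constraint.

Define a \textit{dry run} of the policy, in which every test for the $t$-th
distinct pair returns the delay $\beta_t$, and no test returns $n$. Stop the dry
run as soon as the policy completes a round or applies to a main option. The dry
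run is a function of $(\beta,X)$, so it is independent of $J$. Up to and
including the stopping application, the real run makes the same applications,
unless one of the tests ends its search. There are two cases. Which one occurs
depends only on $\beta$, because the tests precede all random values.

Suppose that the dry run completes a round. Let $C$ be the intersection of the
answers of the tests it has applied to. This set is determined by $\beta$, and
$|C|\le k$. If $J\notin C$, one of these tests ends the real search. The real run
can thus earn $1$ only if $J\in C$ and $X_J=1$. Given $\beta$, this has
probability at most $(k/N)(1/k)=1/N$.

Suppose that the dry run completes no round. Any application to a main option
ends the search. So the real run can earn $1$ only if the dry run stops at the
main option $J$. Given $(\beta,X)$, this has probability at most $1/N$.

\medskip
We conclude that $\alpha\le1/((1-M^{-1/2})k)$. Given $n$, take the largest
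multiple $k$ of $M$ for which the construction fits, and pad with dummies. Then
$k=(1-o(1))\sqrt n$, so the upper limit in the statement is at most
$1/(1-M^{-1/2})$. Let $M\to\infty$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
The delays in Proposition~\ref{prop:sharp} can be made identically distributed,
as they are in~\cite{MGGP26}. Let $\mu_i$ be the law of $D_i$ on $\{0,1,n\}$. With
probability $1/3$, draw $(A,D)$ as above. Otherwise, set $A=0$ and give each
$D_i$ the law $x\mapsto(1-\mu_i(x))/2$. Every delay is now uniform on
$\{0,1,n\}$, and the expected payoff of every policy is divided by $3$.
\end{remark}

The construction above correlates delays with acceptances. We use this only to
obtain the leading constant.

\begin{proposition}\label{prop:delays-only}
For all large $n$, there is an instance with private delays, whose acceptances
are mutually independent and independent of the delays, such that
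$\alpha(\Inst)\le15/\sqrt n$.
\end{proposition}

The proof is in Appendix~\ref{app:missing}.

\section{Conclusions}

With independent answers, knowing the values in advance is worth at most a factor
of $2$ \cite{MGGP26}. We have shown that its worth grows to
$\Theta(\log^2n/\log\log n)$ under correlated acceptances, and to
$(1+o(1))\sqrt n$ when an applicant can also learn from the delays. The first of
these factors is the worst possible in any public selection system. In this
sense hidden randomness, however correlated, is no more costly than a known
conflict graph, provided that the agent's actions do not affect what she learns.
\medskip

\noindent\textbf{Future work}. We have not determined the leading constant in
\eqref{eq:main-public}. The instance of Proposition~\ref{prop:acceptances} uses
exponentially small acceptance probabilities, and it would be interesting to find
the ratio when all marginal acceptance probabilities are equal. Finally, the
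policy of Lemma~\ref{lem:unit} solves a value-aware planning problem, which in
general includes maximum independent set. Which correlation structures admit
comparable guarantees in polynomial time is open.

\appendix

\section{Missing Proofs}\label{app:missing}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Let $\omega:=(A,D)$ and, for $S\subseteq[i-1]$,
\[
g_i(S,\omega):=A_i\cdot\prod_{j\in S}(1-A_j)\cdot
\ind{j+D_j<j'\text{ for all }j<j'\text{ in }S\cup\{i\}} .
\]
This is non-increasing in $S$. The signal at time $i$ is $(D_j)_{j\in S}$ for
private delays and $(D_j)_{j<i}$ for public ones.

A policy for the instance becomes a policy for the system by acting as if every
application were rejected. The two payoffs agree on every outcome. Conversely,
run a policy for the system in the instance, and stop if it tries to apply during
a wait. From that moment on, and also after an acceptance, it earns nothing more
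in the system, so the payoffs agree again. The $\DM$ does not see the values that
arrive during a wait, but these values are never paid, and she can replace them
by independent copies.

Suppose that the delays are independent. An agent with private delays can
simulate public ones by drawing a fresh copy of $D_j$ whenever she does not apply
to $j$. The true $D_j$ is independent of her decision at time $j$ and of all other
variables of the instance, and it does not enter her payoff in that case. Her
expected payoff is therefore unchanged.

It remains to make $\omega$ finitely valued. With private delays, replace $D_j$
by $\min(D_j,n)$; the exact length of a delay that ends the search is irrelevant.
With public delays, the exact length may be informative. To handle this, first
replace $D_j$ by $\min(D_j,m)$ for some $m\ge n$. This changes no reward. It changes
the expected payoff of any policy by at most
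$\Prb(\max_jD_j>m)\sum_i\E[X_i]$, which tends to $0$ as $m\to\infty$. Thus, for
unbounded public delays, the system above is to be read with a countable hidden
state. Its values $\DM$ and $\VA$ are limits of those of finite public linear
systems with $n$ options, so Propositions~\ref{prop:public}
and~\ref{prop:private} apply to it unchanged.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:delays-only}]
Take $k$ blocks of $k$ main options each, and an independent fair bit $Z_j$ for
each main option $j$. The instance begins with one segment per block. A segment
consists of $k$ tests, one for each option of the block, followed by a dummy. The
tests have value $0$ and acceptance $0$. If the $t$-th test of a segment belongs
to option $j$, its delay is $k-t+Z_j$. So an agent can use at most one test per
segment, she learns $Z_j$ from it, and she is free when the next segment starts.

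The main options come last. Option $j$ has value $\Ber(1/k)$ and an independent
acceptance $\Ber(\varepsilon)$. Its delay is $0$ if $Z_j=1$ and $n$ otherwise. The
instance has $2k^2+k$ options.

Each block contains an option of value $1$ with probability at least $1-1/e$. The
$\VA$ tests one such option in every block that has one, and later applies to the
tested options with $Z_j=1$. She plans at most $k$ such applications, so each one
pays with probability at least $\varepsilon(1-\varepsilon)^k$. Hence
\[
\VA\ge\varepsilon(1-\varepsilon)^k\,(1-1/e)\,k/2 .
\]

The $\DM$ earns $\varepsilon$ times her expected number of applications to options
of value $1$. She tests at most $k$ options, and does so before seeing any random
value, so in expectation at most one tested option has value $1$. For an untested
option $j$, the bit $Z_j$ is independent of everything she has seen, so applying
to $j$ ends her search with probability at least $1/2$. She therefore makes at most
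two such applications in expectation. Thus $\DM\le3\varepsilon$.

Since $6/(1-1/e)<10$, we have $\alpha\le10/k$ for small enough $\varepsilon$. Take
the largest $k$ with $2k^2+k\le n$ and pad with dummies. Then $10/k\le15/\sqrt n$
for large $n$.
\end{proof}

\end{document}
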